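# A Short Proof of Posterior Concentration for Bayesian Spanning Tree Partition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short, self-contained proof of the posterior concentration theorem of Luo, Sang and Mallick (2021) for clustered regression coefficients under a random spanning tree prior. We keep their prior, assumptions, rate and almost sure convergence. The proof shows that the residuals of the true mean and of a posterior draw are both nearly orthogonal to the difference of the two means. The triangle inequality then forces that difference to be small. Because angles do not depend on scale, the unknown error variance never has to be estimated or localized. The same argument gives an explicit bound on the posterior tail and works under a weaker counting assumption.

**Keywords:** change of measure, clustered coefficients, posterior concentration, random spanning trees, unknown variance

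## 1. Introduction

Deleting edges from a random spanning tree is a convenient way to put a prior on the partitions of a graph into connected clusters (Teixeira et al., 2019). Luo et al. (2021) use this construction in their Bayesian Spatially Clustered Coefficient (BSCC) model. Their main theoretical result, Theorem 3, states that the posterior of the regression mean concentrates around the truth at rate $\sqrt{g_n^*\log n/n}$. Here $g_n^*-1$ is the largest number of jumps of the true coefficient along a spanning tree.

Much of the work in the original proof comes from the unknown variance. That proof builds a test from estimators of both the mean and the variance, and bounds its errors over two classes of alternatives. It then bounds the marginal likelihood on an event of high probability and combines these estimates through a lemma of Barron (1998).

Our contribution is a proof from two elementary facts. First, the marginal density of the data is at least $n^{-Cg_n^*}$ times the true density at *every* point. So an event that is sufficiently rare in the Bayesian model stays rare when the data come from the truth and the parameter from the posterior. Second, a Gaussian vector of *any* variance is nearly orthogonal to a given subspace of low dimension. In the Bayesian model the residual is exactly such a vector. A single tail bound therefore controls both the true residual and the posterior residual, and the theorem follows from the triangle inequality. Both facts are proved here in full.

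Section 2 discusses earlier arguments and the ideas we take from them. Section 3 states the model and the theorem and outlines the proof. Section 4 weakens one assumption, and Section 5 concludes. All proofs are in Appendix A.

## 2. Related Work

The standard route to posterior concentration combines tests with bounds on prior mass (Barron, 1998; Ghosal and van der Vaart, 2007). Luo et al. (2021) follow the version for unknown variance used by Song and Cheng (2020). Jeong (2025) proves a general theorem for Gaussian models with unknown variance, using four kinds of local tests and a covering of a sieve. Castillo et al. (2015) and Gao et al. (2020) instead analyze the posterior ratio directly, with a fixed variance in the likelihood and priors of Laplace type. More recent theory for spanning tree priors concerns partition recovery in modified models (Huang and Sang, 2025; Huang et al., 2026). We know of no earlier simplification of the proof for BSCC.

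Several of our ingredients are borrowed. From Luo et al. (2021) we take the refinement of a sampled partition by the true jumps, the conditioning on the tree when bounding prior mass, and the geometric tail bound for the number of clusters. Transferring rare events from the marginal law of the data to the true law underlies Barron (1998) and the remote contiguity of Kleijn (2021). Lower bounds on a marginal likelihood that hold for all data appear in Castillo et al. (2015) and, as regret bounds, in universal coding (e.g., Takeuchi and Barron, 2024). The angle between a residual and a subspace is equivalent to the classical $F$ statistic, which Baraud et al. (2003) use over collections of subspaces.

Indeed, the set $\mathcal A$ in our proof can be read as the rejection region of a multiple $F$ test. The simplification comes from applying this same set to both residuals, so that only its null probability has to be computed.

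## 3. Methodology

### 3.1 The Prior Model

Let $\mathcal G_0$ be a connected graph on $\{1,\dots,n\}$. A partition of its vertices is *contiguous* if each cluster induces a connected subgraph. For a spanning tree $\mathcal T$ and a set $R$ of its edges, let $\pi(\mathcal T,R)$ be the partition into the components left after deleting $R$ from $\mathcal T$. It is contiguous and has $|R|+1$ clusters. For a given tree, different sets $R$ give different partitions.

The theorem of Luo et al. (2021) concerns the model with one covariate $\mathbf x\in\mathbb R^n$. The tree $\mathcal T$ is the minimum spanning tree of $\mathcal G_0$ under independent uniform edge weights. The number of clusters $k$ is independent of $\mathcal T$, with

$$
\Pi(k=j)\propto(1-c)^j,\qquad j=1,\dots,n. \tag{1}
$$

Given $(\mathcal T,k)$, the set $R$ is uniform among the sets of $k-1$ edges of $\mathcal T$. Independently of these variables and of each other,

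$$
\sigma^2\sim \mathrm{IG}(a_0/2,b_0/2),\qquad \lambda\sim\mathrm{Gamma}(c_0/2,d_0/2),
$$

with fixed positive hyperparameters. Given all of the above, $\boldsymbol\beta\in\mathbb R^n$ is constant on each cluster of $\pi(\mathcal T,R)$, and its $k$ values are independent $\mathrm N(0,\sigma^2/\lambda)$. Finally,

$$
\mathbf y\sim \mathrm N_n(\boldsymbol\mu,\sigma^2\mathbf I_n),\qquad \boldsymbol\mu=\mathbf x\circ\boldsymbol\beta, \tag{2}
$$

where $\circ$ is the entrywise product.

We write $\theta$ for the collection of all parameters, $\Pi$ for its prior and $f_\theta$ for the density in (2). The marginal density is $m(\mathbf y)=\int f_\theta(\mathbf y)\,\Pi(d\theta)$, and the posterior is $\Pi_n(\cdot\mid\mathbf y)$.

### 3.2 Theoretical Properties

Suppose the data have density $f^*$, that of $\mathrm N_n(\boldsymbol\mu^*,\sigma^{*2}\mathbf I_n)$ with $\boldsymbol\mu^*=\mathbf x\circ\boldsymbol\beta^*$. Let $E^*$ denote the corresponding expectation. The true partition $\pi^*$ consists of the maximal connected sets on which $\boldsymbol\beta^*$ is constant. Let $G^*_{\mathcal T}$ be the set of edges $(i,j)$ of $\mathcal T$ with $\beta_i^*\ne\beta_j^*$, and put

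$$
g_n^*=1+\max_{\mathcal T}|G^*_{\mathcal T}|,\qquad \varepsilon_n=\sqrt{g_n^*\log n/n}.
$$

A partition is *nested* in $\pi^*$ if each of its clusters lies within a cluster of $\pi^*$. This holds for $\pi(\mathcal T,R)$ whenever $R\supseteq G^*_{\mathcal T}$. Let $N_n(t)$ be the number of contiguous partitions nested in $\pi^*$ with at most $t$ clusters.

We write $\|\cdot\|$ for the Euclidean norm, and $u_n\asymp v_n$ when $u_n/v_n$ stays bounded away from zero and infinity. The assumptions are those of Luo et al. (2021).

- **(C1)** The covariates are deterministic, with $\max_i|x_i|\le M_0$ for a constant $M_0$.
- **(C2)** The value $\sigma^*>0$ is fixed, and $\log(\max_i|\beta_i^*|/\sigma^*)=O(\log n)$.
- **(C3)** We have $\varepsilon_n\to0$, and $\log N_n(q_ng_n^*)=O(g_n^*\log n)$ for some sequence $q_n\to\infty$.
- **(C4)** For a constant $\alpha>0$, $1-c\asymp n^{-\alpha}$.

**Theorem 1** *Under (C1)–(C4), there is a constant $M_1$ such that, for all large $n$,*

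$$
E^*\,\Pi_n\Big(\tfrac1{\sqrt n}\|\boldsymbol\mu-\boldsymbol\mu^*\|\ge M_1\sigma^*\varepsilon_n\,\Big|\,\mathbf y\Big)\le 4n^{-2g_n^*}. \tag{3}
$$

*In particular, the posterior probability in (3) tends to zero with probability one.*

The last assertion is Theorem 3 of Luo et al. (2021). Appendix A.1 contains the proof.

### 3.3 Outline of the Argument

If a draw has $O(g_n^*)$ clusters, then $\boldsymbol\mu-\boldsymbol\mu^*$ lies in one of $n^{O(g_n^*)}$ fixed subspaces, each of dimension $O(g_n^*)$. With overwhelming probability, projection onto any of them shrinks the length of a Gaussian noise vector by a factor $\delta\asymp\varepsilon_n$.

This applies directly to $\mathbf y-\boldsymbol\mu^*$. After a change of measure, it also applies to $\mathbf y-\boldsymbol\mu$. The difference of these two residuals is $\boldsymbol\mu-\boldsymbol\mu^*$, which one of the projections leaves unchanged. Hence

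$$
\|\boldsymbol\mu-\boldsymbol\mu^*\|\le\delta\|\mathbf y-\boldsymbol\mu^*\|+\delta\|\mathbf y-\boldsymbol\mu\|,
$$

and the rate follows. Table 1 compares this argument with the two closest ones.

| | Luo et al. (2021) | General theorem of Jeong (2025) | This article |
|---|---|---|---|
| Unknown variance | variance estimator and two classes of alternatives | four local tests and a covering | one scale-free bound, no cases |
| Marginal likelihood bound | holds with high probability | holds with high probability | holds for every $\mathbf y$ |
| Quoted results | Barron's lemma, chi-square concentration | Kullback–Leibler evidence lemma, chi-square and sub-Gaussian concentration | none |

Table 1: Ingredients of the three arguments.

## 4. Extension to a Weaker Counting Condition

The proof uses the count in (C3) only once, and a smaller count is enough.

- **(C3′)** We have $\varepsilon_n\to0$ and $\log N_n(2g_n^*)=O(g_n^*\log n)$.

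**Proposition 2** *(i) Theorem 1 remains true with (C3′) in place of (C3). (ii) Assumption (C3) implies $g_n^*=n^{1-o(1)}$.*

By part (ii), the original assumption never allows a rate that is polynomial in $n$. The weaker assumption does.

**Corollary 3** *Suppose (C1), (C2) and (C4) hold, $\varepsilon_n\to0$, and $\mathcal G_0$ has $n-1+O(g_n^*)$ edges. Then the conclusions of Theorem 1 hold. In particular, if $\mathcal G_0$ is a tree and the number of true clusters is fixed, the rate is $\sqrt{\log n/n}$.*

These results are proved in Appendices A.2 and A.3. Neither is needed for Theorem 1.

## 5. Conclusions and Discussion

Posterior concentration for BSCC follows from a pointwise density bound, a Gaussian bound on angles, and the triangle inequality. The proof never uses the law of $\mathcal T$, so it covers any prior on spanning trees. It also allows covariates to vanish and the number of true clusters to grow.

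The argument addresses the regression mean, which is the subject of the original theorem. We make no claim about recovery of $\sigma^*$ or $\pi^*$. Nor do we verify a counting condition for the random geometric graphs in Corollary 6 of Luo et al. (2021), where such a condition is also a hypothesis.

## Appendix A. Proofs

Throughout, $g=g_n^*\ge1$, $n$ is sufficiently large, and $\mathbf Z\sim\mathrm N_n(\mathbf 0,\mathbf I_n)$. No constant depends on $n$, $\mathcal T$ or $\mathbf y$.

### A.1 Proof of Theorem 1

We first prove the two facts described in the introduction.

**Lemma 4** *Under (C1), (C2) and (C4), there is a constant $C>0$ such that $f^*(\mathbf y)\le n^{Cg}\,m(\mathbf y)$ for every $\mathbf y\in\mathbb R^n$.*

**Proof** By (C2), choose $\kappa>0$ with $\max_i|\beta_i^*|\le\sigma^*n^\kappa$. Let $S$ be the set of $\theta$ satisfying

$$
R=G^*_{\mathcal T},\qquad 1+\frac1n\le\frac{\sigma^2}{\sigma^{*2}}\le1+\frac2n,\qquad 1\le n^{2\kappa}\lambda\le2,\qquad \max_i|\beta_i-\beta_i^*|\le\frac{\sigma^*}{n^2}. \tag{4}
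$$

On $S$, (C1) gives $n\|\boldsymbol\mu-\boldsymbol\mu^*\|^2\le M_0^2\sigma^{*2}/n^2\le\sigma^{*2}$. The inequality $\|\mathbf u+\mathbf v\|^2\le(1+1/n)(\|\mathbf u\|^2+n\|\mathbf v\|^2)$ then yields

$$
\frac{\|\mathbf y-\boldsymbol\mu\|^2}{\sigma^2}\le\frac{\|\mathbf y-\boldsymbol\mu^*\|^2}{\sigma^{*2}}+1
$$

for every $\mathbf y$. Also $(\sigma/\sigma^*)^n\le(1+2/n)^{n/2}\le e$. Thus $f_\theta\ge e^{-3/2}f^*$ for $\theta\in S$, and so $m\ge e^{-3/2}\,\Pi(S)f^*$.

To bound $\Pi(S)$, condition on $\mathcal T$ and impose the requirements in (4) in order.

- By (1), (C4) and $\binom{n-1}{j}\le n^j$, the first has probability at least $c\{(1-c)/n\}^{|G^*_{\mathcal T}|}\ge n^{-(\alpha+2)g}$.
- The density of $\sigma^2$ is positive and continuous at $\sigma^{*2}$, and that of $\lambda$ has order $\lambda^{c_0/2-1}$ near zero. So the second and third together have probability $\asymp n^{-1-\kappa c_0}$.
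- Given the first three, $\boldsymbol\beta^*$ is constant on each of the at most $g$ clusters. The cluster values of $\boldsymbol\beta$ are independent centered normals with standard deviation $\asymp\sigma^*n^\kappa$. Each must fall in an interval of length $2\sigma^*/n^2$ inside $[-2\sigma^*n^\kappa,2\sigma^*n^\kappa]$, and does so with probability $\asymp n^{-\kappa-2}$.

Multiplying these bounds and averaging over $\mathcal T$ gives

$$
e^{-3/2}\,\Pi(S)\ge n^{-(\alpha+2)g}\,n^{-2-\kappa c_0}\,n^{-(\kappa+3)g}\ge n^{-Cg},
$$

with $C=\alpha+\kappa+\kappa c_0+7$. ∎

**Lemma 5** *If $\mathbf H$ is an orthogonal projection of rank $d$ and $0<\delta\le1$, then*

$$
\mathrm{pr}(\|\mathbf H\mathbf Z\|>\delta\|\mathbf Z\|)\le2^{d/2}e^{-n\delta^2/8}.
$$

**Proof** By rotation, we may assume that $\mathbf H$ projects onto the first $d$ coordinates. Since $Ee^{tZ_1^2}=(1-2t)^{-1/2}$ for $t<1/2$, Markov's inequality bounds the probability by

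$$
E\exp\Big(\frac{\|\mathbf H\mathbf Z\|^2-\delta^2\|\mathbf Z\|^2}{4}\Big)
=\Big(\frac{2}{1+\delta^2}\Big)^{d/2}\Big(1+\frac{\delta^2}2\Big)^{-(n-d)/2}
\le2^{d/2}\Big(1+\frac{\delta^2}2\Big)^{-n/2}.
$$

Finally, $\log(1+\delta^2/2)\ge\delta^2/4$. ∎

**Proof** [of Theorem 1]

**Step 1: Change of measure.** Let $Q$ be the joint law of $(\theta,\mathbf y)$ when $\theta\sim\Pi$ and $\mathbf y\sim f_\theta$. Let $Q^*$ be the joint law when $\mathbf y\sim f^*$ and $\theta\sim\Pi_n(\cdot\mid\mathbf y)$. The left side of (3) is a $Q^*$-probability.

Under both laws, the conditional distribution of $\theta$ given $\mathbf y$ is the posterior. The marginal densities of $\mathbf y$ are $m$ and $f^*$, respectively. Lemma 4 therefore gives

$$
Q^*(B)\le n^{Cg}\,Q(B)\quad\text{for every event }B. \tag{5}
$$

**Step 2: A rare set of directions.** Fix an integer $K\ge2(C+2)/\alpha$. Let $\mathcal P$ be the set of partitions $\pi(\mathcal T,R\cup G^*_{\mathcal T})$, as $\mathcal T$ ranges over spanning trees and $R$ over sets of fewer than $Kg$ edges of $\mathcal T$. These partitions are nested in $\pi^*$ and have at most $(K+1)g\le q_ng$ clusters. By (C3), there is a constant $D>0$ with

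$$
|\mathcal P|\le n^{Dg}. \tag{6}
$$

For $\pi\in\mathcal P$, let $\mathbf H_\pi$ be the orthogonal projection onto

$$
\{\mathbf x\circ\mathbf b:\ \mathbf b\text{ is constant on each cluster of }\pi\}.
$$

Its rank is at most $(K+1)g$. Put $L=\sqrt{8(C+D+K+3)}$ and $\delta=L\varepsilon_n$, so that $\delta\le1/2$ for large $n$. Define

$$
\mathcal A=\{\mathbf v\in\mathbb R^n:\ \|\mathbf H_\pi\mathbf v\|>\delta\|\mathbf v\|\text{ for some }\pi\in\mathcal P\}.
$$

This set is deterministic and invariant under scaling. By Lemma 5 and a union bound, for every $s>0$,

$$
\mathrm{pr}(s\mathbf Z\in\mathcal A)\le n^{Dg}\,2^{(K+1)g/2}\,n^{-L^2g/8}\le n^{-(C+2)g}. \tag{7}
$$

**Step 3: Four rare events.** We claim that each of the events

$$
\{k>Kg\},\qquad\{\mathbf y-\boldsymbol\mu\in\mathcal A\},\qquad\{\mathbf y-\boldsymbol\mu^*\in\mathcal A\},\qquad\{\|\mathbf y-\boldsymbol\mu^*\|>2\sigma^*\sqrt n\} \tag{8}
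$$

has $Q^*$-probability at most $n^{-2g}$.

By (1) and (C4), $Q(k>Kg)\le(1-c)^{Kg}\le n^{-\alpha Kg/2}\le n^{-(C+2)g}$. Under $Q$ and given $\theta$, the vector $\mathbf y-\boldsymbol\mu$ has the law of $\sigma\mathbf Z$. So (7) gives the same bound for $Q(\mathbf y-\boldsymbol\mu\in\mathcal A)$. The claim for the first two events now follows from (5).

Under $Q^*$, the vector $\mathbf y-\boldsymbol\mu^*$ has the law of $\sigma^*\mathbf Z$, so (7) covers the third event. The fourth has probability at most $e^{-n}Ee^{\|\mathbf Z\|^2/4}=e^{-n}2^{n/2}$. This is at most $n^{-2g}$ because $g\log n=o(n)$.

**Combining the steps.** Suppose that none of the events in (8) occurs. Then $\pi=\pi(\mathcal T,R\cup G^*_{\mathcal T})$ belongs to $\mathcal P$. Both $\boldsymbol\beta$ and $\boldsymbol\beta^*$ are constant on its clusters, so $\mathbf H_\pi$ fixes $\boldsymbol\mu-\boldsymbol\mu^*$. Hence

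$$
\begin{aligned}
\|\boldsymbol\mu-\boldsymbol\mu^*\|
&=\|\mathbf H_\pi(\mathbf y-\boldsymbol\mu^*)-\mathbf H_\pi(\mathbf y-\boldsymbol\mu)\|\\
&\le\delta\|\mathbf y-\boldsymbol\mu^*\|+\delta\|\mathbf y-\boldsymbol\mu\|\\
&\le2\delta\|\mathbf y-\boldsymbol\mu^*\|+\delta\|\boldsymbol\mu-\boldsymbol\mu^*\|.
\end{aligned}
$$

Since $\delta\le1/2$, we obtain $\|\boldsymbol\mu-\boldsymbol\mu^*\|\le4\delta\|\mathbf y-\boldsymbol\mu^*\|\le8L\sigma^*\sqrt n\,\varepsilon_n$. This proves (3) with $M_1=9L$.

The right side of (3) is at most $4n^{-2}$. The sum over $n$ of the posterior probabilities thus has finite expectation, so its terms tend to zero with probability one. ∎

### A.2 Proof of Proposition 2

**Proof** (i) Only (6) needs to be checked. Write a set $R$ of fewer than $Kg$ edges of $\mathcal T$ as $R_1\cup\dots\cup R_K$, where $|R_l|\le g$ and empty sets are allowed. Each partition $\pi(\mathcal T,R_l\cup G^*_{\mathcal T})$ is nested in $\pi^*$ and has at most $2g$ clusters.

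Two vertices share a cluster exactly when the tree path between them contains no deleted edge. So $\pi(\mathcal T,R\cup G^*_{\mathcal T})$ is the coarsest common refinement of these $K$ partitions, and is determined by them. Hence $|\mathcal P|\le N_n(2g)^K$, and (6) follows from (C3′).

(ii) Choose $D$ with $N_n(q_ng)\le n^{Dg}$. Fix an integer $J\ge1$ and a spanning tree $\mathcal T$. At least $n-g\ge n/2$ of its edges lie outside $G^*_{\mathcal T}$. Deleting $G^*_{\mathcal T}$ together with any $Jg$ of them gives distinct partitions nested in $\pi^*$, each with at most $(J+1)g\le q_ng$ clusters. Therefore

$$
n^{Dg}\ge\binom{n-g}{Jg}\ge\Big(\frac{n}{2Jg}\Big)^{Jg}.
$$

It follows that $\limsup_n\log(n/g)/\log n\le D/J$. Since $J$ is arbitrary, $g=n^{1-o(1)}$. ∎

### A.3 Proof of Corollary 3

**Proof** Let $\mathcal G_0$ have $n-1+r$ edges, where $r=O(g)$. A contiguous partition with $j$ clusters has at least $n-j$ edges inside clusters, and hence at most $r+j-1$ edges between clusters. The edges between clusters determine the partition. Since $\mathcal G_0$ has fewer than $n^2$ edges, $N_n(2g)\le n^{2(r+2g)}$. Thus (C3′) holds and Proposition 2(i) applies. If $\mathcal G_0$ is a tree, then $g$ equals the number of true clusters. ∎

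## References

Yannick Baraud, Sylvie Huet, and Béatrice Laurent. Adaptive tests of linear hypotheses by model selection. *The Annals of Statistics*, 31(1):225–251, 2003.

Andrew R Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6*, pages 27–52. Oxford University Press, 1998.

Ismaël Castillo, Johannes Schmidt-Hieber, and Aad van der Vaart. Bayesian linear regression with sparse priors. *The Annals of Statistics*, 43(5):1986–2018, 2015.

Chao Gao, Aad W van der Vaart, and Harrison H Zhou. A general framework for Bayes structured linear models. *The Annals of Statistics*, 48(5):2848–2878, 2020.

Subhashis Ghosal and Aad van der Vaart. Convergence rates of posterior distributions for noniid observations. *The Annals of Statistics*, 35(1):192–223, 2007.

Kun Huang and Huiyan Sang. Consistent Bayesian spatial domain partitioning using predictive spanning tree methods. arXiv:2508.08324, 2025.

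Kun Huang, Xiyu Peng, and Huiyan Sang. A consistent Bayesian adaptive quotient graph framework for graph-informed random partition models. arXiv:2611.17778, 2026.

Seonghyun Jeong. $L_2$-norm posterior contraction in Gaussian models with unknown variance. arXiv:2506.00401, 2025.

B J K Kleijn. Frequentist validity of Bayesian limits. *The Annals of Statistics*, 49(1):182–202, 2021. arXiv:1611.08444.

Zhao Tang Luo, Huiyan Sang, and Bani Mallick. A Bayesian contiguous partitioning method for learning clustered latent variables. *Journal of Machine Learning Research*, 22(37):1–52, 2021.

Qifan Song and Guang Cheng. Bayesian fusion estimation via t shrinkage. *Sankhya A*, 82(2):353–385, 2020.

Jun'ichi Takeuchi and Andrew R Barron. Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929, 2024.

Leonardo V Teixeira, Renato M Assunção, and Rosangela H Loschi. Bayesian space-time partitioning by sampling and pruning spanning trees. *Journal of Machine Learning Research*, 20(85):1–35, 2019.
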